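# Non-Separable Reweighting Without Spurious Minima on Any Full-Spark Dictionary: A Square-Root Threshold for Gaussian Snapshots

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-separable penalties were introduced in the hope of removing the local minima of sparse estimation without restricting the dictionary. For noiseless simultaneous sparse approximation, existing results of this kind need as many snapshots as nonzero rows. We show that a modified sparse Bayesian learning (SBL) cost needs far fewer. Let the dictionary be any n × m matrix in which every n columns are independent, and let the k ≤ (1−3ε)n nonzero rows be independent Gaussian vectors of length r. If k ≥ r ≥ Cε⁻⁵√(m log m), then with probability at least 1−e⁻ⁿ the cost has no stationary point, and at every point it decreases along a coordinate of the true support. This holds simultaneously for all supports, source powers and invertible temporal mixings. If also r ≤ εn/2, a deterministic reweighted ℓ₂ iteration followed by one subspace test recovers the solution exactly from any initialization. Conversely, for fixed ε, k ≥ n/2 and m ≤ n²/log³n, the same cost has spurious local minima on some dictionary whenever r ≤ c√(m/log m). Its worst-case threshold in this range is therefore √m, up to a logarithmic factor.**

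***Index Terms*—Iterative reweighting algorithms, local minima, multiple measurement vectors, non-separable penalties, sparse Bayesian learning.**

## I. Introduction

In simultaneous sparse approximation we observe r signals, or snapshots, generated by the same few columns of an overcomplete dictionary. The task is

$$\min_X d(X),\quad\text{s.t. } Y=\Phi X, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ has columns $\phi_i$, $m>n$, $Y\in\mathbb R^{n\times r}$, and $d(X)$ counts the nonzero rows of $X$. We assume throughout that $\mathrm{spark}(\Phi)=n+1$, meaning that every $n$ columns are independent. This places no bound on coherence or conditioning, which matters when the dictionary is dictated by physics, as in neuroimaging.

Wipf and Nagarajan [1] argued that such problems call for *non-separable* reweighting, in which the weight of each coefficient depends on all the others. Their theory applies to any full-spark dictionary. It guarantees success on a set of amplitudes of positive measure, but that set depends on the dictionary and may be very small. Their largest empirical gains came from non-separable ℓ₂ reweighting with several snapshots. This raises a quantitative question: for typical amplitudes, how many snapshots does a non-separable cost need before all of its bad minima disappear, whatever the dictionary?

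We use the source model

$$X_S=DGB,\qquad X_{S^c}=0. \tag{2}$$

Here $S$ is an ordered set of $k$ indices and $G\in\mathbb R^{k\times r}$ has independent standard Gaussian entries. The invertible diagonal matrix $D$ holds the source amplitudes, and the invertible $r\times r$ matrix $B$ describes temporal correlation. None of $S,D,B$ is known. In our positive results all three may be chosen after $G$ has been drawn.

For the cost introduced below, the answer is about $\sqrt m$. When $k$, $n$ and $m$ are proportional, this replaces order $k$ snapshots by order $\sqrt{k\log k}$.

Section II reviews earlier work. Section III gives the cost, its reweighted ℓ₂ updates and the two recovery theorems. Section IV shows that the square root cannot be improved for this cost. Proofs are in the Appendix. The letters $C,c$ denote positive absolute constants, $|\cdot|$ applied to a matrix is the determinant, and $\|\cdot\|$ is the Euclidean or spectral norm.

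## II. Existing Schemes

### A. Separable, Greedy and Subspace Methods

Extra snapshots do not repair sharply concave separable penalties. For $\sum_i\|x_{i\cdot}\|^p$ with $p<1$, every feasible point with exactly $n$ nonzero rows is a local minimum, for any $r$. Convex and greedy methods have good average-case guarantees, but these require incoherence, restricted isometry or a random dictionary [2]–[4].

MUSIC works on every full-spark dictionary with $k<n$, provided that $X$ has rank $k$ [5], [6]. Its extensions to $r<k$ must first find $k-r$ support indices by other means [7], [8]. One can also project out $Y$ and apply the robust subspace recovery algorithm of Hardt and Moitra [9]. Under a general-position assumption this works when $k/(k-r)>m/(n-r)$, which still requires $r$ to be of order $k$.

For one snapshot and an arbitrary dictionary, Chandrasekaran, Meka and Stavropoulos [10] obtain small prediction error when the support is uniformly random. Here the support is arbitrary and recovery is exact.

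### B. Non-Separable Methods

Multiple-response SBL has a unique stable fixed point when the nonzero rows of $X$ are orthogonal [11], which forces $r\ge k$. Khanna and Murthy [12] analyze support recovery for Gaussian sources under conditions on the Khatri–Rao product of the dictionary. Zhang and Rao [13] learn the temporal covariance along with the hyperparameters, and Ye, Kim and Bresler [14] build the signal subspace into the penalty. We know of no published result that excludes spurious minima on all full-spark dictionaries with $r=o(k)$.

## III. A Non-Separable Cost Without Stationary Points

### A. The Cost and Its ℓ₂ Reweighting

For $\gamma\in(0,\infty)^m$ let $\Gamma=\mathrm{diag}[\gamma]$, $\Sigma=I+\Phi\Gamma\Phi^T$ and $\Omega=Y^T\Sigma^{-1}Y$. Fix $0<\varepsilon\le 1/10$ and define

$$\mathcal L(\gamma)=\log|\Sigma|+b\log|\Omega|-a\sum_i\log\gamma_i,\qquad a=\frac{\varepsilon n}{m},\quad b=\frac{(1-2\varepsilon)n}{r}. \tag{3}$$

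Replacing $I$ by the $\alpha I$ of [1], with $\alpha>0$, only rescales $\gamma$.

Both ingredients of (3) have precedents. With $a=0$ and $b=n/r$, it has the form of the SBL cost of [13] after the temporal covariance is optimized out. Without the middle term, it is a regularized version of the potential behind Tyler's scatter estimator and Forster's radial isotropic position [15], [16], [9].

Put

$$s_i=\phi_i^T\Sigma^{-1}\phi_i,\qquad \ell_i=\gamma_is_i\in(0,1),\qquad v_i=\Sigma^{-1/2}\phi_i/\sqrt{s_i}.$$

Let $f_i$ be the squared length of the projection of $v_i$ onto the range of $\Sigma^{-1/2}Y$. Differentiation gives

$$\partial_i\mathcal L\triangleq\frac{\partial\mathcal L}{\partial\log\gamma_i}=\ell_i(1-bf_i)-a. \tag{4}$$

Upper-bounding the two determinants leads to the updates

$$\hat X\to\Gamma\Phi^T\Sigma^{-1}Y,\qquad \gamma_i\to\frac{a+\sqrt{a^2+4b\,s_i\,\hat x_{i\cdot}\Omega^{-1}\hat x_{i\cdot}^T}}{2s_i}. \tag{5}$$

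The first is the usual weighted ℓ₂ step, with weights $1/\gamma_i$. The second is non-separable through $s_i$ and $\Omega$. The iteration uses no knowledge of $k$.

### B. Absence of Spurious Minima

In this noiseless setting, recovery corresponds to weights diverging while $\mathcal L\to-\infty$. Any finite stationary point is therefore spurious.

*Theorem 1:* Let $\mathrm{spark}(\Phi)=n+1$ and

$$C\varepsilon^{-5}\sqrt{m\log m}\ \le\ r\ \le\ k\ \le\ (1-3\varepsilon)n. \tag{6}$$

With probability at least $1-e^{-n}$ over $G$, the following holds for every $S,D,B$ in (2) and every $\gamma\in(0,\infty)^m$:

$$\min_{j\in S}\ \partial_j\mathcal L(\gamma)\le-a/2. \tag{7}$$

In particular, $\mathcal L$ has no local minima and no saddle points.

The mechanism is as follows. At a stationary point, (4) forces $\ell_j\ge a$, so the whitened true columns cannot crowd into a few directions. It also forces $f_j<1/b$, so they must be nearly orthogonal to the whitened data that they generate. Such cancellation has probability $e^{-\Omega(ar^2)}$ for one fixed $\gamma$ and fixed $\varepsilon$. However ill-conditioned $\Phi$ may be, varying $\gamma$ produces only $e^{O(n\log m)}$ distinguishable geometries. Comparing the two exponents gives $r^2\gtrsim m\log m$.

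### C. Exact Recovery

We read a solution from $\gamma$ by the subspace-augmentation step of [7], [8].

1) Let $T^*$ index the $\lfloor(1-\varepsilon)n\rfloor$ largest entries of $\gamma$.
2) Collect all columns of $\Phi$ that lie in the range of $[\Phi_{T^*},Y]$.
3) Solve $Y=\Phi X$ on those columns.

Let $H=m\log2+\max|\log\nu|$, where $\nu$ ranges over the nonzero Gram determinants of the matrices $\Phi_T$ and $[\Phi_T,Y]$, for $T\subseteq\{1,\dots,m\}$. For rational data, $H$ is polynomial in the input length.

*Theorem 2:* Assume (6) and $r\le\varepsilon n/2$. With probability at least $1-e^{-n}$, the following holds for every $S,D,B$ and every positive initialization $\gamma^{(0)}$. Each iteration of (5) reduces $\mathcal L$ by at least $a^2/20$. After more than $20\,(\mathcal L(\gamma^{(0)})+2bH)/a^2$ iterations, steps 1)–3) return $X$ exactly. From the all-ones initialization, $80bH/a^2+1$ iterations suffice.

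Conditioning thus enters only the iteration count, and only logarithmically. It affects neither the permitted sparsity nor the number of snapshots.

## IV. Sharpness of the Square Root

The union bound behind Theorem 1 might seem wasteful. It is not, because a dictionary can use about $ar^2\log m$ columns to imitate the signal subspace while the true columns cancel.

*Theorem 3:* For each $0<\varepsilon\le1/10$ there is $c_\varepsilon>0$ with the following property. Suppose that $n/2\le k\le(1-3\varepsilon)n$, $m>n$, and

$$1\le r\le c_\varepsilon\min\left\{\sqrt{m/\log m},\ n/\log^2m\right\}. \tag{8}$$

Then there are a dictionary with $\mathrm{spark}(\Phi)=n+1$, a support $S$ and a matrix $D$, all fixed before $G$ is drawn, for which the following holds with $B=I$. With probability at least $0.9$, $\mathcal L$ has a local minimizer at which $\ell_j\le2a$ for all $j\in S$.

At this minimizer every true column stays within a factor of two of the smallest value of $\ell_j$ that stationarity permits. For fixed $\varepsilon$ and $m\le n^2/\log^3n$, Theorems 1 and 3 differ by a factor $O(\log m)$.

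## V. Conclusion

A small change to the SBL cost removes all of its stationary points, on every full-spark dictionary and up to sparsity $(1-3\varepsilon)n$, once about $\sqrt m$ Gaussian snapshots are available. Plain non-separable ℓ₂ reweighting then converges globally.

The results have definite limits. They concern noiseless data and independent Gaussian sources, and they give no positive guarantee for a single snapshot. Theorem 3 is a lower bound for the landscape of (3), and says nothing about other costs or algorithms. We have not optimized the constants or tested the method numerically.

## Appendix

For a matrix $Z$, let $\Pi(Z)$ be the orthogonal projection onto its range. Set $\eta=\varepsilon/9$ and $\kappa=4/a$. By (6), we may assume that $\eta^4r$ exceeds any fixed multiple of $\log m$.

We use the following published results.

- **Sparsification** [17]. Given $z_1,\dots,z_m\in\mathbb R^n$, there are weights $w_i\ge0$, at most $Cn/\eta^2$ of them nonzero, with $\sum z_iz_i^T\preceq\sum w_iz_iz_i^T\preceq(1+\eta)\sum z_iz_i^T$.
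- **Sign patterns** [18], [19]. Any $s\ge N$ real polynomials of degree at most $q$ in $N$ variables realize at most $(Cqs/N)^N$ sign patterns, zeros included.
- **Gaussian isoperimetry** [20]. If a set has standard Gaussian measure at least $1/2$, the points farther than $t$ from it have measure at most $e^{-t^2/2}$.
- **Gaussian matrices** [21]. The singular values of a $p\times q$ standard Gaussian matrix, $p\le q$, lie within $\sqrt p+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$. Also $\mathbb E\|AG\|\le\|A\|_F+\sqrt r\|A\|$.
- **Quadratic forms** [22]. If $0\preceq P\preceq I$ and $g$ is standard Gaussian, then $g^TPg\ge\frac12\mathrm{tr}P$ with probability at least $1-e^{-\mathrm{tr}P/16}$.

The main estimate is the following.

*Lemma 1:* Assume (6). Let $K\succeq0$ be a $k\times k$ matrix with unit diagonal and $\|K\|\le\kappa$. Outside an event of probability at most $\exp(Ck\log m-c\eta^6r^2/\kappa)$, every positive diagonal matrix $A$ satisfies

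$$\mathrm{tr}[K\,\Pi(AG)]\ge(1-7\eta)r.$$

*Proof:* Put $\tau=\eta r$ and $\mu=\eta^4r/700$. Call a positive diagonal matrix $W$ *admissible* if

$$\sum_j\frac{\tau}{W_j+\tau}=r-\tau. \tag{9}$$

Since $k\ge r$, every $A$ has an admissible $W$ proportional to $A^{-2}$. Define

$$M=W+GG^T,\qquad R=W^{1/2}M^{-1}W^{1/2},\qquad Q=I-R.$$

With $Z=W^{-1/2}G$ we have $Q=Z(I+Z^TZ)^{-1}Z^T$. Hence $0\preceq Q\preceq\Pi(AG)$.

*Step 1: a good set.* Fix an admissible $W$. We claim that with probability at least $1/2$,

$$\|G\|\le3\sqrt m,\qquad M\succeq\mu I,\qquad \mathrm{tr}[KQ]\ge(1-3\eta)r. \tag{10}$$

Each estimate below fails with probability at most $1/20$. The first inequality in (10) is standard.

For the second, let $J=\{j:W_j<\eta\tau/2\}$. By (9), $|J|\le(1-\eta/2)r$. So $\|G_J^Tx\|\ge(\eta\sqrt r/5)\|x\|$ for all $x$, where $G_J$ consists of the rows in $J$. For $j\notin J$,

$$\frac1{W_j}\le\frac{2}{\eta^2r},\qquad \frac1{W_j}\le\frac{\tau}{W_j+\tau}\cdot\frac{3}{\eta^2r}.$$

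Thus $\sum_{j\notin J}1/W_j\le3/\eta^2$, and the bound on the expected norm together with Gaussian concentration gives $\|W_{J^c}^{-1/2}G_{J^c}\|\le4/\eta$.

Now suppose that $x^TMx\le1$. Then $\|x_{J^c}\|\le\sqrt2/(\eta\sqrt r)$ and $\|G_J^Tx_J\|\le1+4/\eta$. Hence $\|x_J\|\le25/(\eta^2\sqrt r)$ and $\|x\|^2\le1/\mu$, as required.

For the third inequality, let $g_j^T$ be the rows of $G$, and put

$$P_j=\Big(I+\sum_{i\ne j}g_ig_i^T/W_i\Big)^{-1},\qquad \zeta_j=g_j^TP_jg_j.$$

Then $Q_{jj}=\zeta_j/(W_j+\zeta_j)$ and $\mathrm{tr}P_j\ge r-\mathrm{tr}Q$. Outside probability $ke^{-\tau/8}$, every $j$ with $\mathrm{tr}P_j\ge2\tau$ has $\zeta_j\ge\tau$. If $\mathrm{tr}Q<r-2\tau$, this applies to all $j$, and (9) gives $\mathrm{tr}Q\ge r-\tau$, a contradiction. So $\mathrm{tr}Q\ge(1-2\eta)r$.

Randomly changing the signs of the rows of $G$ preserves its law and conjugates $Q$ by the same signs. Under these signs, $\mathrm{tr}[(K-I)Q]$ has mean zero and variance $2\sum_{i\ne j}K_{ij}^2Q_{ij}^2\le2r$. Chebyshev's inequality completes (10).

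*Step 2: enlargement.* Let $t=(\eta/2)\sqrt{\mu r/\kappa}$. Outside probability $e^{-t^2/2}$, we can write $G=G^\circ+E$, where $G^\circ$ satisfies (10) and $\|E\|_F\le t$.

Split the singular value decomposition of $E$ at $\sqrt\mu/2$. This gives $E=E'+E''$ with

$$\|E'\|\le\sqrt\mu/2,\qquad\|E'\|_F\le t,\qquad\mathrm{rank}\,E''\le4t^2/\mu=\eta^2r/\kappa.$$

Put $G'=G^\circ+E'$. On the segment from $G^\circ$ to $G'$, the least singular value of $[W^{1/2},G]$ is at least $\sqrt\mu/2$, so $M\succeq(\mu/4)I$ there.

The function $F(G)=\mathrm{tr}[KQ]$ has gradient $2M^{-1}W^{1/2}KW^{1/2}M^{-1}G$. On the segment, $\|M^{-1}W^{1/2}\|\le2/\sqrt\mu$, and

$$\|KW^{1/2}M^{-1}G\|_F^2\le\kappa\,\mathrm{tr}[K(R-R^2)]\le\kappa F.$$

So $\sqrt F$ is $2\sqrt{\kappa/\mu}$-Lipschitz on the segment. It changes by at most $\eta\sqrt r$, and therefore

$$\mathrm{tr}[KQ(W,G')]\ge(1-5\eta)r. \tag{11}$$

*Step 3: all $A$ at once.* The matrix $R$ is the upper left block of the projection onto the row space of

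$$N(W,G')=(W+\tau I)^{-1/2}[W^{1/2},G'].$$

This matrix depends on $W$ through the numbers $\sqrt{W_j/(W_j+\tau)}$ and $\sqrt{\tau/(W_j+\tau)}$, which lie in $[0,1]$. Choose $e^{O(k\log m)}$ admissible matrices forming an $m^{-4}$-net in these numbers, and apply Step 2 to each.

Given $A$, let $W$ be its admissible matrix and $W_0$ a nearby net point. Let $G'$ be the matrix that Step 2 supplies for $W_0$. Then $\|G'\|\le4\sqrt m$, and the least singular value of $N(W_0,G')$ is at least $(1+4\tau/\mu)^{-1/2}\ge1/m$.

The row-space projections of two matrices $N,N_0$ of full row rank differ in norm by at most $\|N-N_0\|/\sigma_{\min}(N_0)$. Hence

$$\|Q(W,G')-Q(W_0,G')\|\le5m^{-5/2}.$$

Since $\mathrm{tr}K=k$, (11) gives $\mathrm{tr}[K\Pi(AG')]\ge(1-5\eta)r-1$.

Finally, $AG$ and $AG'$ agree on $\ker E''$. So the range of $AG$ contains a subspace of the range of $AG'$ of codimension at most $\mathrm{rank}\,E''$. Passing from $G'$ to $G$ therefore loses at most $\kappa\,\mathrm{rank}\,E''\le\eta^2r$ in the trace. This proves the lemma, because $t^2/2=c\eta^6r^2/\kappa$. ■

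*Proof of Theorem 1:* Suppose that (7) fails at some $\gamma,S,D,B$. By (4), $\ell_j>a/2$ and $f_j<1/b$ for all $j\in S$.

Let $K$ be the Gram matrix of $(v_j)_{j\in S}$. It has unit diagonal. Since $\sum_i\ell_iv_iv_i^T=I-\Sigma^{-1}\preceq I$, we have $\|K\|\le2/a$.

Write $\Psi=\Phi_S^T\Sigma^{-1}\Phi_S$, and let $\Delta$ be its diagonal part, so that $K=\Delta^{-1/2}\Psi\Delta^{-1/2}$. Let $U$ be an orthonormal basis of the range of $\Delta^{1/2}DG$. Using $U^TK^2U\succeq(U^TKU)^2$,

$$\sum_{j\in S}f_j=\mathrm{tr}\big[(U^TKU)^{-1}U^TK^2U\big]\ge\mathrm{tr}[U^TKU].$$

Also $k/b\le(1-\varepsilon)r$. Therefore

$$\psi\triangleq\mathrm{tr}[U^TKU]=\mathrm{tr}\big[(X_S^T\Delta X_S)^{-1}X_S^T\Psi X_S\big]<(1-\varepsilon)r. \tag{12}$$

By sparsification, there is $\gamma'\ge0$ with at most $Cn/\eta^2$ nonzero entries and $\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma$. Mark the corresponding quantities by primes. Then $\Psi'\preceq\Psi$ and $\Delta\preceq(1+\eta)\Delta'$. It follows that

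$$\|K'\|\le\kappa,\qquad\psi\ge\psi'/(1+\eta).$$

After conjugating $K'$ by the signs of $D$, we can write $\psi'=\mathrm{tr}[K'\Pi(AG)]$ with $A$ positive diagonal.

We now count the possible matrices $K'$. Fix the support of $\gamma'$, the ordered set $S$, and the signs. There are $\exp(C\eta^{-2}n\log m)$ choices in all.

The functions $p_{ij}=\phi_i^T\mathrm{adj}(\Sigma')\phi_j$ are polynomials of degree at most $n$ in the nonzero entries of $\gamma'$, and $K'_{ij}=\pm p_{ij}/\sqrt{p_{ii}p_{jj}}$. Consider the signs of the polynomials

$$p_{ij}\quad\text{and}\quad p_{ij}^2-u^2p_{ii}p_{jj},\qquad u\in\{1,\dots,m^2\}/m^2.$$

They determine each entry of $K'$ to within $m^{-2}$, and hence determine $K'$ to within $1/m\le\eta$ in norm.

Choose one representative of norm at most $\kappa$ from each sign pattern that has one. This gives a family of $\exp(C\eta^{-2}n\log m)$ matrices that does not depend on $G$.

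Apply Lemma 1 to every member of the family. By (6), the total failure probability is at most

$$\exp\big(C\varepsilon^{-2}n\log m-c\varepsilon^7r^2n/m\big)\le e^{-n}.$$

Otherwise $\psi\ge(1-8\eta)r/(1+\eta)\ge(1-\varepsilon)r$, which contradicts (12). ■

*Proof of Theorem 2:* We work on the event of Theorem 1.

*Descent.* For any positive $\gamma'$,

$$Y^T\Sigma'^{-1}Y\preceq(Y-\Phi\hat X)^T(Y-\Phi\hat X)+\hat X^T\Gamma'^{-1}\hat X,$$

with equality at $\gamma'=\gamma$. Put $t_i=\gamma_i'/\gamma_i$, and note that $\hat x_{i\cdot}\Omega^{-1}\hat x_{i\cdot}^T=\gamma_i\ell_if_i$. Concavity of the log-determinant gives

$$\mathcal L(\gamma')-\mathcal L(\gamma)\le\sum_i\big[\ell_i(t_i-1)+b\ell_if_i(1/t_i-1)-a\log t_i\big].$$

Update (5) minimizes each bracket, and each bracket vanishes at $t_i=1$. For the index $j$ supplied by (7), we have $b\ell_jf_j+a\ge\ell_j+a/2$. At $t_j=1+u$ its bracket is then at most $u(\ell_ju-a/2)/(1+u)$. Taking $u=a/4$ gives a decrease of at least $a^2/20$.

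*A low cost exposes a level set.* Write $\gamma^T=\prod_{i\in T}\gamma_i$, and let $\nu(\cdot)$ denote the Gram determinant. The Cauchy–Binet formula gives

$$|\Sigma|=\sum_T\gamma^T\nu(\Phi_T),\qquad|\Sigma|\,|\Omega|=\sum_T\gamma^T\nu([\Phi_T,Y]).$$

The logarithm of each sum is within $H$ of the maximum of $\log\gamma^T$ over its nonzero terms. These terms are indexed by the independent sets of a matroid, so the greedy algorithm computes the maximum.

Put $T_t=\{i:\log\gamma_i>t\}$ and $h(T)=\dim(\mathrm{range}\,\Phi_T\cap\mathrm{range}\,Y)$. The two maxima are the integrals over $t>0$ of $\mathrm{rank}\,\Phi_{T_t}$ and of $\mathrm{rank}\,\Phi_{T_t}-h(T_t)$. As $b\ge1$,

$$\mathcal L(\gamma)\ge\int_0^\infty\big[\mathrm{rank}\,\Phi_{T_t}-b\,h(T_t)-a|T_t|\big]\,dt-2bH. \tag{13}$$

The same expansions show that $\mathcal L\le2bH$ at the all-ones vector.

After the stated number of iterations, $\mathcal L<-2bH$. So the integrand in (13) is negative for some level set $T$. If $|T|\ge n$, the integrand is at least $n-br-am>0$. Hence $|T|<n$ and

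$$(1-a)|T|<b\,h(T)\le(1-2\varepsilon)n. \tag{14}$$

Thus $h(T)\ge1$ and $|T|<(1-\varepsilon)n$, so $T\subseteq T^*$.

*The level set nearly contains $S$.* We first show that $|T\cup S|\le n$, outside a null set of matrices $G$.

Suppose otherwise. Modulo the range of $\Phi_T$, the matrix $\Phi_S$ becomes a $\rho\times k$ matrix $M_0$ of full row rank, where $\rho=n-|T|\ge\varepsilon n$. Moreover $h(T)=\dim\ker(M_0DG)$.

For each $D$, the set of $G$ for which this kernel has dimension $h$ has codimension $h(\rho-r+h)\ge h\varepsilon n/2$. The matrix $D$ has only $k$ parameters. So if $h>2/\varepsilon$, the union of these sets over all $D$ is a semialgebraic set of dimension less than $kr$, and is null. There are finitely many pairs $S,T$. Almost surely, therefore, $h(T)\le2/\varepsilon$ in every such case.

However, $|T\cup S|>n$ forces $|T|>3\varepsilon n$, and then (14) gives $h(T)>2\varepsilon r>2/\varepsilon$. This is a contradiction.

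The columns indexed by $T\cup S$ are thus independent. Since $h(T)\ge1$, some nonzero vector in the range of $X$ is supported in $T$. Almost surely every $r$ rows of $G$ are independent, so this vector vanishes on at most $r-1$ indices of $S$. Hence $|S\setminus T^*|\le r-1$.

It follows that $X_{S\setminus T^*}$ has full row rank, and the range of $[\Phi_{T^*},Y]$ contains every true column. That range has dimension less than $n$. By the spark assumption, the columns it contains are independent, so step 3) returns $X$. ■

*Proof of Theorem 3:* We first construct a dictionary without regard to its spark, and perturb it at the end. Taking $c_\varepsilon$ small ensures that $n$ is large and $a\ge1/m$.

*Typical signals.* Put $h=\lceil C(ar+\log m)\rceil$. Let $G_0$ consist of the first $r+h$ rows of $G$, with upper $r\times r$ block $G_1$ and lower block $G_2$. Set $Z=G_2G_1^{-1}$. With probability at least $0.95$,

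$$\max_{l,j}|Z_{lj}|\le m^2,\qquad [I-\Pi(G_0)]_{jj}\ge2a\quad\text{for all }j. \tag{15}$$

The first bound follows from $\|G_1^{-1}\|\le m$ and $\|G_2\|\le m$. For the second, each diagonal entry is distributed as $\chi_h^2/(\chi_h^2+\chi_r^2)$ with independent terms. This is at least $h/(4r+3h)\ge2a$ outside probability $m^{-3}$.

*The dictionary.* Let $\theta=m^{-C_0}$, where $C_0$ is a large absolute constant chosen last. All named basis vectors below are distinct coordinate vectors of $\mathbb R^n$. There are three kinds of columns.

1) *Principal columns.* These are $e_j+\theta o_j$ for $j\le r$, and $e'_l$ for $l\le h$. They carry the rows of $G_0$, with amplitude one.

2) *Chain columns.* For each $j\le r$ we build a chain with one stage for every pair $(l,s)$, where $l\le h$ and $s$ is an integer with $-\lceil2\log_2(1/\theta)\rceil\le s\le\lceil2\log_2m\rceil$. The number of stages is $P=O(h\log m)$. The chain has vertices $c_0=e_j$, fresh basis vectors $c_1,\dots,c_{P-1}$, and $c_P=0$. Stage $i$, labeled $(l,s)$, has for each sign $\sigma$ a fresh basis vector $d_{i\sigma}$ and the two columns
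$$c_{i-1}-d_{i\sigma},\qquad d_{i\sigma}-c_i+\sigma2^se'_l.$$

3) *Filler columns.* The remaining columns are copies of $\lfloor n/2\rfloor$ further basis vectors, with at most $4m/n$ copies of each. The other $k-r-h$ indices of $S$ are placed here, with amplitude zero for now.

By (8), $Pr$ is at most a small multiple of $n$. So the construction fits, and $b\ge2(1+2P)$.

Up to a change of basis, which shifts $\mathcal L$ by a constant, the columns of $Y$ are

$$y_j=e_j+\sum_lZ_{lj}e'_l+\theta o_j.$$

Given (15), choose one sign at each stage of chain $j$ so that $\sum_s\sigma2^s$ is within $\theta^2$ of $Z_{lj}$ for every $l$. Let $T_j$ be the $2P$ chosen columns, and let $T=\bigcup_jT_j$. The sum $t_j$ of the columns in $T_j$ telescopes, so

$$y_j=t_j+\theta o_j+O(\theta^2).$$

From here on, $O(\cdot)$ hides a power of $m$ whose exponent does not depend on $C_0$.

*A trapping box.* Consider the following ranges for $\gamma_i$:

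- $\gamma_i=g_i/\theta^2$ with $g_i\in[1,2b]$, for $i\in T$;
- $\gamma_i\in[m^{-7},m^{C_1}]$, for principal columns;
- $\gamma_i\in[m^{-7},1]$, for all other columns.

The absolute constant $C_1$ is chosen below.

Write $\Sigma=\Sigma_0+\Phi_T\Gamma_T\Phi_T^T$ and $N=\Phi_T^T\Sigma_0^{-1}\Phi_T$. The matrix $\Phi_T$ contains a square submatrix made of bidiagonal blocks with entries $\pm1$, so its least singular value is at least $1/(2P)$. Hence $N^{-1}=O(1)$ on the box. The identity

$$\Sigma^{-1}\Phi_T=\Sigma_0^{-1}\Phi_T(N+\Gamma_T^{-1})^{-1}\Gamma_T^{-1}$$

gives

$$\Sigma^{-1}\Phi_T=O(\theta^2),\qquad\Phi_T^T\Sigma^{-1}\Phi_T=\Gamma_T^{-1}+O(\theta^4).$$

Also $\Sigma o_j=o_j+O(\theta)$, so $\Sigma^{-1}o_j=o_j+O(\theta)$. Consequently,

$$\Omega=\theta^2\,\mathrm{diag}\Big[1+\sum_{i\in T_j}1/g_i\Big]+O(\theta^3).$$

For $i\in T$ we have $\phi_i^T\Sigma^{-1}y_j=(\theta^2/g_i)\mathbf 1[i\in T_j]+O(\theta^3)$. For $i\notin T$ we have $\phi_i^T\Sigma^{-1}y_j=O(\theta^2)$. Substituting in (4),

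$$\partial_i\mathcal L=1-a-\frac{b/g_i}{1+\sum_{i'\in T_j}1/g_{i'}}+O(\theta)\qquad(i\in T_j), \tag{16}$$

$$\partial_i\mathcal L=\ell_i-a+O(\theta^2)\qquad(i\notin T). \tag{17}$$

We check that $\partial_i\mathcal L$ is negative on each lower face of the box and positive on each upper face.

For $i\in T$, the main term of (16) is at most $-1$ at $g_i=1$, and at least $1/2-a$ at $g_i=2b$.

For $i\notin T$, on the lower face we have $\ell_i\le m^{-7}\|\phi_i\|^2\le a/2$. On the upper faces we use

$$\ell_i\ge\frac{\gamma_i(u^T\phi_i)^2}{u^T\Sigma u}\qquad\text{for every }u\neq0.$$

- For an unused chain column, take $u=d_{i\sigma}$, its private basis vector. This gives $\ell_i\ge1/3$.
- For a filler column, take $u=\phi_i$. This gives $\ell_i\ge n/(5m)\ge2a$.
- For a principal column, let $z$ be the projection of its basis vector ($e_j$ or $e'_l$) onto the orthogonal complement of $t_1,\dots,t_r$ within the span of the $e$ and $e'$ vectors. By (15), $\|z\|^2\ge2a-O(\theta^2)$. Since $z$ is orthogonal to every $t_j$, we can assign values to the chain coordinates successively and extend $z$ to a vector $u$ orthogonal to all columns in $T$. Then $u^T\Sigma u\le m^{C}+m^{C_1}\|z\|^2$ and $u^T\phi_i=\|z\|^2$. Taking $C_1=C+2$ gives $\ell_i\ge\|z\|^2-m^{-2}$.

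For $C_0$ large, all the face inequalities are strict. The minimum of $\mathcal L$ over the box is therefore attained in the interior, and is a local minimum of $\mathcal L$. Throughout the box, $b\ell_if_i=O(\theta^2)<a$ for $i\notin T$. So at that minimum (4) gives $\ell_i<2a$ for every $i\notin T$, and in particular on $S$.

*Perturbation.* Choose full-spark dictionaries converging to the one constructed, and replace the zero amplitudes by positive ones converging to zero. For each $G$ satisfying (15), the box is compact. The strict face inequalities, and the bound $b\ell_if_i<a$ for $i\notin T$, therefore persist for all sufficiently late members of the sequence. By Fatou's lemma, some fixed member has these properties with probability at least $0.9$. ■

## References

[1] D. Wipf and S. Nagarajan, "Iterative reweighted ℓ₁ and ℓ₂ methods for finding sparse solutions," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

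[2] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[3] Y. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] J. Blanchard and M. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, vol. 19, 2012.

[5] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. ICASSP*, 1996.

[6] M. Davies and Y. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[7] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: A missing link between compressive sensing and array signal processing," arXiv:1004.4398.

[8] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

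[9] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[10] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211.

[11] D. Wipf and B. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[12] S. Khanna and C. Murthy, "On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning," arXiv:1703.04930.

[13] Z. Zhang and B. Rao, "Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning," *IEEE J. Sel. Topics Signal Process.*, vol. 5, 2011.

[14] J. C. Ye, J. M. Kim, and Y. Bresler, "Improving M-SBL for joint sparse recovery using a subspace penalty," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[15] D. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

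[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[17] J. Batson, D. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[18] H. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[19] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, vol. 316, 1993.

[20] M. Ledoux, *The Concentration of Measure Phenomenon*. Providence, RI: AMS, 2001.

[21] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[22] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.
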